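\documentclass[onecolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mo}{m_{\mathrm{o}}}
\newcommand{\mf}{m_{\mathrm{f}}}
\newcommand{\Uo}{U_{\mathrm{o}}}
\newcommand{\Uf}{U_{\mathrm{f}}}
\newcommand{\Wd}{W_{\mathrm{d}}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Optimal protocols and the limits of optimal transport for overdamped dynamics with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a heat bath without memory, the least work needed to drive an overdamped system in finite time is given by optimal transport. We determine how far this extends to the generalized Langevin equation with positive instantaneous friction and a twice continuously differentiable memory kernel, started in equilibrium and under full control of the potential. For each such bath we find the best dimension-independent constant in the Wasserstein speed limit. We then show that, in three or more dimensions, the least work is given by a transport problem if and only if the friction satisfies one explicit operator inequality. For non-positive kernels, such as hydrodynamic memory with a short-time cutoff, the inequality holds, and Burgers equation in a new time variable yields the least work in every dimension. For viscoelastic kernels made of decaying exponentials, no transport cost represents the least work in any dimension.
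\end{abstract}

\maketitle

Fluctuation relations~\cite{Jarzynski,Crooks} constrain the work done on a small system under any driving, but they do not say which driving is cheapest. Schmiedl and Seifert answered that question for harmonic traps~\cite{SS}. Aurell, Mej\'ia-Monasterio and Muratore-Ginanneschi answered it for arbitrary potentials, by reducing it to Burgers equation and mass transport~\cite{AMM}; see also~\cite{AGMMM}. Consider an overdamped particle with friction $\gamma$, and two traps with Gibbs states $\mo$ and $\mf$. In units where $\beta=1$, the least mean work in excess of the free energy difference, for a switch of duration $T$, is $\Lambda_{\gamma/T}$, where
\begin{equation}\label{Lambda}
\Lambda_\zeta=\inf_m\big\{\zeta\,\D^2(\mo,m)+H(m|\mf)\big\}.
\end{equation}
Here $\D$ is the quadratic Wasserstein distance and $H$ is the relative entropy.

This reduction uses the Markov property, whereas real baths have memory, through hydrodynamic backflow~\cite{Franosch} or viscoelasticity. Loos, Monter, Ginot and Bechinger characterized the optimal dragging of a harmonic trap for a general memory kernel, and tested it in a micellar fluid~\cite{Loos}. Later studies of this problem~\cite{LZ} also concern harmonic traps, and the uncertainty relation of~\cite{DB} concerns Gaussian states. For general potentials, the closest result known to us is that of Funo, Van Vu and Saito~\cite{FVS}. Through a Markovian embedding, they bound the entropy production from below by an expression of the memoryless form, $\D^2/T$ divided by a mobility.

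Two questions are settled here: what the best speed limit of a given bath is, and for which baths (\ref{Lambda}) remains exact. Both answers come from comparing the cheapest deterministic motion of unit \emph{displacement} with the cheapest one of unit \emph{length}. The second cost is the sharp dimension-independent constant in the speed limit. In three or more dimensions, optimal transport is exact precisely when the two costs agree.

\medskip
\textit{Stochastic thermodynamics with memory:}
The position $X_t\in\R^d$, $0\le t\le T$, obeys
\begin{equation}\label{gle}
\gamma\,dX_t+\mu_t\,dt=F(X_t,t)\,dt+d\Xi_t,\qquad \mu_t=\int_0^t k(t-s)\,dX_s,
\end{equation}
with $F=-\nabla U$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2[0,T]$, summed over components, and set
\[
(Kf)(t)=\int_0^Tk(|t-s|)f(s)\,ds,\qquad \Gamma=2\gamma+K .
\]
\emph{Throughout, $\gamma>0$, $k\in C^2[0,T]$, and $\Gamma$ is strictly positive.} Then $G=\Gamma^{-1}$ is bounded. The noise is centered, Gaussian and independent of $X_0\sim\mo$, and $\int f\cdot d\Xi$ has variance $(f,\Gamma f)$. This is the fluctuation-dissipation relation for a bath initially in equilibrium~\cite{Kubo}.

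A \emph{trap} is a smooth potential with bounded Hessian and a lower bound $c|x|^2-C$, $c>0$. A \emph{protocol} between traps $\Uo$ and $\Uf$ is a potential $U(x,t)$ which is smooth apart from finitely many jumps in time, with $|\nabla U|\le C(1+|x|)$ and $|\partial_tU|\le C(1+|x|^2)$. Jumps at $0$ and $T$ are allowed, and $C$ may depend on the protocol. Integration by parts gives
\begin{equation}\label{mu}
\mu_t=k(0)X_t-k(t)X_0+\int_0^tk'(t-s)X_s\,ds .
\end{equation}
By Gronwall's lemma, (\ref{gle}) has a unique solution for each noise path, and $\sup_t|X_t|$ has all moments. Let $P$ be the law of the path and $m_t$ that of $X_t$. By the first law, the work minus the free energy difference is
\[
\Wd=\ln\mo(X_0)-\ln\mf(X_T)+\int F\circ dX ,
\]
where the Stratonovich integral is the released heat. The entropy production is $\Sigma=\E\Wd-H(m_T|\mf)$. We denote by $W_*$ the infimum of $\E\Wd$ over protocols.

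Moving a point with velocity $v(t)$ costs $\frac12(v,\Gamma v)$. The two costs mentioned above are
\begin{align}
\zeta_+&=\min\Big\{\tfrac12(v,\Gamma v):\ v:[0,T]\to\R,\ \int v\,dt=1\Big\}=\frac1{2(1,G1)},\\
\zeta_-&=\inf\Big\{\tfrac12(v,\Gamma v):\ n\ge1,\ v:[0,T]\to\R^n,\ \int|v|\,dt=1\Big\}.\label{zm}
\end{align}
Clearly $0<\zeta_-\le\zeta_+$. The first minimum is attained at $\omega=G1/(1,G1)$. The choice $v=(\cos\Omega t,\sin\Omega t)/T$ with $\Omega\to\infty$ shows that $\zeta_-\le\gamma/T$.

\medskip
\noindent\textbf{Theorem 1.} \emph{Every protocol satisfies}
\begin{equation}\label{speed}
\Sigma\ge\zeta_-\,\D^2(\mo,m_T),
\end{equation}
\emph{and hence $W_*\ge\Lambda_{\zeta_-}$. For every $\zeta>\zeta_-$ there are a dimension $d$ and two harmonic traps for which $W_*<\Lambda_\zeta$.}

\medskip
\noindent\textbf{Theorem 2.} \emph{The equality $\zeta_-=\zeta_+$ holds if and only if}
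\begin{equation}\label{crit}
(f,Gf)\le\int_0^Tf(t)^2\,(G1)(t)\,dt\quad\text{for all bounded real }f .
\end{equation}
\emph{(a) If (\ref{crit}) holds, then $W_*=\Lambda_{\zeta_+}$ for all traps in every dimension.}

\noindent\emph{(b) Suppose that (\ref{crit}) fails and $d\ge3$, or that $\zeta_+>\gamma/T$ and $d\ge1$. Then there is no continuous cost $\mathsf c(x,y)\ge0$ of at most quadratic growth whose optimal transport cost $\mathcal T_{\mathsf c}$ satisfies}
\begin{equation}\label{anycost}
W_*=\inf_m\{\mathcal T_{\mathsf c}(\mo,m)+H(m|\mf)\}\quad\text{for all pairs of traps in }\R^d .
\end{equation}

In the proofs we choose the unit of length so that $\gamma=1$.

\medskip
\textit{Path weights and time reversal:}
We first need the weight of a trajectory, in the form that underlies the fluctuation relations with memory~\cite{OO}. In this section $F$ may be any piecewise smooth force field of linear growth, gradient or not. Wiener measure always has variance $2t$.

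Since $k\in C^2$, integration by parts extends $y\mapsto K\dot y$ to a continuous map from $C[0,T]$ to $C^1[0,T]$. Moreover $G-\frac12=\frac14(KGK-K)$. Hence $(\dot y,K\dot y)$ and $q(y)=(\dot y,(G-\frac12)\dot y)$ are continuous quadratic forms on $C[0,T]$. Expand the noise in eigenfunctions of the Hilbert--Schmidt operator $K$. The Feldman--H\'ajek theorem~\cite{Bogachev} shows that its law has density
\[
Z(\Xi)\propto e^{-q(\Xi)/2}
\]
with respect to Wiener measure. The same Gaussian product shows that $Z\in L^p$ for some $p>1$. By Hitsuda's theorem~\cite{Hitsuda}, a centered Gaussian process equivalent to Wiener measure can be written as
\begin{equation}\label{hitsuda}
d\Xi_t=\sqrt2\,dB_t+b_t\,dt ,
\end{equation}
where $B$ is a standard Brownian motion generating the same filtration and $b_t=\int_0^tl(t,s)\,dB_s$ with $l$ square integrable.

If the noise in (\ref{gle}) were white, Girsanov's theorem would give the path density $\exp\{\frac12\int(F-\mu)\cdot dX-\frac14\|F-\mu\|^2\}$. For the actual noise we multiply by $Z(\Xi)$, regarding $\Xi$ as a function of the path:
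\[
\dot\Xi=\dot X+\mu-F=\tfrac12\Gamma\dot X-\tilde F,\qquad
\tilde F_t=F(X_t,t)-\tfrac12\int_0^T\mathrm{sgn}(t-s)\,k(|t-s|)\,dX_s .
\]
For smooth $X$, expand $(\dot\Xi,G\dot\Xi)$ using each of the two expressions, and note that $(\tilde F,\dot X)=(F,\dot X)$. This gives
\[
\tfrac14(\dot X,K\dot X)+\tfrac14\|F-\mu\|^2+\tfrac12q(\Xi)=\tfrac18(\dot X,K\dot X)+\tfrac12(\tilde F,G\tilde F),
\]
which extends to continuous $X$. The It\^o integral $\int\mu\cdot dX$ equals $\frac12(\dot X,K\dot X)$ plus a constant. Therefore, given $X_0$, the path has density
\begin{equation}\label{weight}
p_F=c_0\exp\Big\{\tfrac12\int F\circ dX-\tfrac12\int\nabla\!\cdot\!F\,dt-\tfrac12(\tilde F,G\tilde F)-\tfrac18(\dot X,K\dot X)\Big\}
\end{equation}
with respect to Wiener measure, with $c_0$ independent of $F$ and $X_0$.

Reverse both the path and the time dependence of $F$. The first term in (\ref{weight}) changes sign and the others do not. Wiener measure with Lebesgue initial distribution is invariant under reversal. So, for any positive probability density $\pi$, the weight $\pi(X_T)\,p_F\,e^{-\int F\circ dX}$ is normalized with respect to that measure. It describes (\ref{gle}) run backwards from $\pi$. For a second force field $a$, evaluated along the path, put
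\[
M_a=\tfrac12\int a\circ dX-\tfrac12\int\nabla\!\cdot\!a\,dt-(a,G\tilde F),\qquad
S_\pi=\ln\frac{\mo(X_0)}{\pi(X_T)}+\int F\circ dX .
\]
Then
\begin{align}
\E\exp\big\{M_a-\tfrac12(a,Ga)\big\}&=1,\label{fwd}\\
\E\exp\Big\{\int a\circ dX-S_\pi-M_a-\tfrac12(a,Ga)\Big\}&=1.\label{bwd}
\end{align}
Indeed, the integrands are the densities with respect to $P$ of the forward process with force $F+a$ and of the backward process with force $F-a$.

\medskip
\textit{The speed limit:}
Comparison with a perturbed dynamics is a known route to thermodynamic bounds for Markov processes~\cite{DS}. Let $a$ be constant, or smooth with compact support. Apply Jensen's inequality to (\ref{fwd}) with $\pm\eps a$ and let $\eps\to0$. This gives $\E M_a=0$. Next apply Jensen's inequality to (\ref{bwd}) with $\pi\propto\mf e^f$, and optimize over bounded $f$. The variational formula for $H(m_T|\mf)$ gives
\begin{equation}\label{var}
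\Sigma\ge\E\int a\circ dX-\tfrac12\E(a,Ga).
\end{equation}

As $G$ is bounded, the first term on the right is a bounded linear functional of $a\in L^2(m_t\,dt)$. Write it as $\iint a\cdot u\,dm_t\,dt$. In this form (\ref{var}) extends to all $a\in L^2(m_t\,dt)$. The chain rule, applied to gradients of test functions, shows that $\partial_tm+\nabla\cdot(mu)=0$ weakly. A narrowly continuous solution of the continuity equation with square integrable velocity satisfies~\cite[Thm.~8.3.1]{AGS}
\[
\D(\mo,m_T)\le\mathcal L:=\int_0^T\|u_t\|_{L^2(m_t)}\,dt .
\]

Take $a_t=\lambda u_t/\|u_t\|_{L^2(m_t)}$, with $a_t=0$ when $u_t=0$. Then $t\mapsto a(X_t,t)$ is a curve in the ball of radius $\lambda$ of the Hilbert space $\mathcal H=L^2(P;\R^d)$. By projection onto finite-dimensional subspaces, (\ref{zm}) also applies to $\mathcal H$-valued curves. With $v=Ga$, the number $I=\E(a,Ga)$ satisfies
\begin{equation}\label{dual}
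2\zeta_-\Big(\int|v_t|_{\mathcal H}\,dt\Big)^2\le\E(v,\Gamma v)=I=\E(a,v)\le\lambda\int|v_t|_{\mathcal H}\,dt .
\end{equation}
Hence $I\le\lambda^2/2\zeta_-$, and (\ref{var}) yields $\Sigma\ge\lambda\mathcal L-\lambda^2/4\zeta_-$. The choice $\lambda=2\zeta_-\mathcal L$ proves (\ref{speed}).

The criterion (\ref{crit}) follows from the same duality. If it holds, then $G1\ge0$, and $(a,Ga)\le(1,G1)$ whenever $a:[0,T]\to\R^n$ has $|a|\le1$. For $a=v/|v|$, the Cauchy--Schwarz inequality gives $(\int|v|)^2\le(1,G1)(v,\Gamma v)$. Thus $\zeta_-=\zeta_+$.

Conversely, suppose only that no \emph{planar} $v$ in (\ref{zm}) costs less than $\zeta_+$. The argument (\ref{dual}) in $\R^2$ gives $(a,Ga)\le(1,G1)$ for $a=(\cos\eps f,\sin\eps f)$. The terms of order $\eps^2$ are (\ref{crit}). This proves the first assertion of Theorem~2. It also shows that when (\ref{crit}) fails, some planar motion of unit length costs less than $\zeta_+$.

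\medskip
\textit{Protocols generated by a flow:}
All our constructions start from the potential used in~\cite{AMM}. Let $\psi(x,t)$ be piecewise smooth in time, and let the spatial derivatives of $\psi$ and $\partial_t\psi$ of each order $\ge2$ be bounded. Let $\rho_t$ be the image of $\mo$ under the flow of $v=\nabla\psi$. Then
\[
U=-\ln\rho-\psi
\]
is a protocol. With memory, $\rho_t$ need not be the law of $X_t$. Nevertheless, $-\partial_t\ln\rho=v\cdot\nabla\ln\rho+\nabla\cdot v$, while (\ref{gle}) gives
\[
\int v\circ dX=\int\big(v\cdot\nabla\ln\rho+\nabla\!\cdot\!v+|v|^2-v\cdot\mu\big)dt+\int v\cdot d\Xi .
\]
Combining these with the chain rule for $\ln\rho$, we obtain for $S=S_{\rho_T}$
\begin{equation}\label{work}
\Wd=\ln\frac{\rho_T}{\mf}(X_T)+S,\qquad S=2\int v\circ dX-\|v\|^2+(v,\mu)-\int v\cdot d\Xi .
\end{equation}
No derivative of $\rho$ appears, so fine structure in $\rho$ can be added at little cost.

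Let $P^0$, with expectation $\E^0$, be the law of the path under the same protocol when $k=0$. In that case (\ref{work}) shows that the exponent in (\ref{bwd}) vanishes for $a=2v$ and $\pi=\rho_T$. The same holds on any interval $[0,t]$. Thus under $P^0$ the law of $X_t$ is $\rho_t$, and the backward drift is $\nabla\ln\rho-v$. For smooth $g$ with bounded gradient, subtract the backward It\^o formula from the forward one, following Lyons and Zheng~\cite{LyZ}. The terms $\Delta g+\nabla\ln\rho\cdot\nabla g$ cancel, leaving half the difference of two martingales. Hence
\begin{equation}\label{LZ}
\E^0\Big|g(X_t,t)-g(X_s,s)-\int_s^t(\partial_tg+v\cdot\nabla g)\Big|^2\le2\int_s^t\!\!\int|\nabla g|^2\rho .
\end{equation}

A periodic potential suppresses diffusion~\cite{LJ}, and we use this to pin particles to the flow. To \emph{corrugate} some Cartesian coordinates $z_i$, apply
\[
\psi=A\,\eps^{3/2}\sum_i\cos(z_i/\eps)\quad\text{for a time }\sqrt\eps .
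\]
This flow multiplies $\tan(z_i/2\eps)$ by $e^{-A}$ and moves points by $O(\eps)$. The flow of $-\psi$ undoes it. As $\eps\to0$ at fixed $A$, both $v$ and $\int v\circ dX$ tend to zero uniformly during such a stage. By (\ref{LZ}) with $g=x_i$, the displacement of the particle tends to zero in $L^2(P^0)$.

Suppose that a fixed density is corrugated and then carried by a fixed flow, possibly the trivial one. Let $h(x,t)$ be the initial value of $z_i$ on the line of that flow through $(x,t)$. Choose a smooth function $\mathsf s$ such that $\mathsf s(y)-y$ is $2\pi$-periodic and $\mathsf s'=0$ within distance $1$ of $2\pi\mathbb Z$. Then $g=\eps\,\mathsf s(h/\eps)$ is constant along the flow, and $g-h=O(\eps)$. The gradient of $g$ is bounded uniformly in $\eps$ and $A$. Its support comes from a periodic set which, before corrugation, fills a fraction $O(e^{-A})$ of space. So (\ref{LZ}) gives
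\begin{equation}\label{pin}
\limsup_{\eps\to0}\E^0|h(X_t,t)-h(X_s,s)|^2\le Ce^{-A}.
\end{equation}

\medskip
\textit{Burgers equation in a new time:}
We now prove Theorem~2(a). In view of (\ref{speed}), it remains to show that $W_*\le\Lambda_{\zeta_+}$.

First, in (\ref{Lambda}) it suffices to consider images of $\mo$ under maps $x+\nabla\phi$, where $\phi$ has bounded derivatives of each positive order and $1+\nabla^2\phi$ is uniformly positive. To see this, take $m$ with $H(m|\mf)<\infty$. By the theorems of Brenier and McCann~\cite[Thms.~2.12 and 4.8]{Villani}, the optimal map is the gradient of a convex function $\varphi$, and its Jacobian equation holds almost everywhere with the Alexandrov Hessian. The expression in (\ref{Lambda}) therefore equals
\[
\int\big[\zeta|\nabla\varphi-x|^2+\ln\mo-\ln\mf(\nabla\varphi)-\ln\det\nabla^2\varphi\big]\,d\mo .
\]
Let $\varphi_R$ be the largest $R$-Lipschitz minorant of $\varphi$, let $j_\eta$ be a mollifier, and set
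\[
\phi=\varphi_R*j_\eta-(1-\delta)R\sqrt{R^2+|x|^2}.
\]
Then $1+\nabla^2\phi\ge\nabla^2(\varphi_R*j_\eta)+\delta\ge\delta$. Let $\eta\to0$, $R\to\infty$ and $\delta\to0$, in this order. The maps $x+\nabla\phi$ converge to $\nabla\varphi$ in $L^2(\mo)$, so the first three terms converge. The last term is bounded above by $-d\ln\delta$, and Fatou's lemma shows that the upper limit of its integral is at most the original one. This proves the reduction.

Fix such a $\phi$. For $0\le\theta\le1$ the Lagrangian maps $L_\theta=x+\theta\nabla\phi$ are diffeomorphisms. Their velocity potential solves Burgers equation,
\begin{equation}\label{burgers}
\partial_\theta\Psi+\tfrac12|\nabla\Psi|^2=0,\qquad\Psi(\cdot,0)=\phi .
\end{equation}
Let $m$ be the image of $\mo$ under $L_1$. Under (\ref{crit}) we have $\omega\ge0$, so $\int_0^t\omega$ is a new time running from $0$ to $1$. Approximate it by a smooth non-decreasing $\theta(t)$, equal to $0$ near $t=0$ and to $1$ near $t=T$, with $\dot\theta$ close to $\omega$ in $L^2$.

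The protocol has three stages. First, corrugate all coordinates. Second, apply $\psi=\dot\theta\,\Psi(x,\theta(t))$ until time $T-\sqrt\eps$. The density is then
\[
\rho=m(x)\,r(h(x)/\eps)\,e^{O(\eps(1+|x|))},\qquad h=L_1^{-1},
\]
where $r$ is the positive periodic function of mean one obtained by corrugating the uniform density. Third, remove the corrugation, which is now distorted. Put $s=1-(T-t)/\sqrt\eps$ and $r_s=(1-s)r+s$. Let $\chi(y,s,x)$ be the periodic solution of mean zero of
\[
\nabla_y\cdot\big(r_s\,Dh(x)Dh(x)^{\mathsf T}\,\nabla_y\chi\big)=r-1 ,
\]
and apply $\psi=\eps^{3/2}\chi(h(x)/\eps,s,x)$. The equation is uniformly elliptic, so $\chi$ and its derivatives are bounded. For $\hat\rho=m\,r_s(h/\eps)$, the terms of order $\eps^{-1/2}$ cancel in the continuity equation, and
\[
\partial_t\hat\rho+\nabla\cdot(\hat\rho v)=O\big(\sqrt\eps\,(1+|x|)\big)\,\hat\rho .
\]
Integration along the flow gives $\ln(\rho_T/m)=O(\eps(1+|x|))$. As in the first stage, $v$, $\int v\circ dX$ and the displacement of the particle tend to zero.

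The error constants depend on $A$. Let $A\to\infty$ so slowly, as $\eps\to0$, that all these errors still vanish. By (\ref{pin}), for each $t$,
\begin{equation}\label{follow}
X_t-x_t\to0\ \text{ in $P^0$-probability},\qquad x_t:=X_0+\theta(t)\nabla\phi(X_0).
\end{equation}

To restore the memory we need moment bounds uniform in $\eps$. Take $a=\lambda e\,1_{[0,t]}$, with $e$ a unit vector, in (\ref{fwd}) and (\ref{bwd}). The Cauchy--Schwarz inequality eliminates $M_a$:
\[
\E\exp\tfrac12\{\lambda e\cdot(X_t-X_0)-S\}\le e^{C\lambda^2}.
\]
With $\lambda$ proportional to $R$, Markov's inequality gives, for some $c>0$,
\[
P(|X_t-X_0|>R)\le P(S>cR^2)+2d\,e^{-cR^2}.
\]
Hence the finite number $\kappa_4=\sup_t\E|X_t|^4$ obeys $\kappa_4\le C(1+\E S^2)$. On the other hand, $v$ is uniformly bounded. In the second stage $\int v\circ dX=-\int\partial_t\psi\,dt$, and $\partial_t\psi$ grows at most linearly in $x$. So (\ref{mu}), (\ref{hitsuda}) and (\ref{work}) give $\E S^2\le C(1+\sqrt{\kappa_4})$. It follows that $\kappa_4\le C$.

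Girsanov's theorem now gives $H(P|P^0)\le\frac14\E\|b-\mu\|^2\le C$. Events of vanishing $P^0$-probability therefore have vanishing $P$-probability. With the bound on $\kappa_4$, this upgrades (\ref{follow}) to convergence in $L^2(P)$, boundedly in $t$.

We can now pass to the limit in (\ref{work}). The velocity $v(X_t,t)$ tends to $\dot x_t$. The integral $\int v\circ dX$ tends to $-\int\partial_t\psi(x_t,t)\,dt=\|\dot x\|^2$, where $\psi$ is that of the second stage. By (\ref{mu}), $(v,\mu)$ tends to $\frac12(\dot x,K\dot x)$. Finally $\E\int v\cdot d\Xi=\E(v,b)$ tends to $\E(\dot x,b)$, which is zero because $X_0$ and the noise are independent. Thus
\[
\E\Wd\to H(m|\mf)+\tfrac12(\dot\theta,\Gamma\dot\theta)\int|\nabla\phi|^2\,d\mo .
\]
Optimizing over $\theta$ and $\phi$ proves Theorem~2(a).

\medskip
\textit{Optimal work between stiff harmonic traps:}
We next show that $\zeta_-$ cannot be improved. The idea is to rearrange the particles almost reversibly while the density expands. Each particle then has a velocity that changes direction, although the density follows a Wasserstein geodesic.

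Let $x'$ denote the first $N$ coordinates of $x\in\R^d$. Let $\mo$ be the centered Gaussian of covariance $\ell^2$, and let $\mf$ be its image under $x'\mapsto2x'$. Then $\D^2(\mo,\mf)=N\ell^2$. Talagrand's inequality~\cite{Talagrand} reads $\D^2(m,\mf)\le8\ell^2H(m|\mf)$, and with the triangle inequality it gives
\begin{equation}\label{stiff}
\Lambda_\zeta\ge\frac{N\ell^2}{\zeta^{-1}+8\ell^2}.
\end{equation}
It is therefore enough to find protocols for which $\E\Wd/\ell^2$ has a limit below $N\zeta$ as $\ell\to0$.

Given $\zeta>\zeta_-$, choose $w:[0,T]\to\R^n$ with $\int|w|=1$ and $\frac12(w,\Gamma w)<\zeta$. By approximation, we may assume that $w=w_ju_j$ on finitely many disjoint closed intervals $I_j\subset(0,T)$, and $w=0$ in the gaps. Here $w_j>0$ and $|u_j|=1$. There are orthogonal $N\times N$ matrices $O_j$ with
\begin{equation}\label{cliff}
\mathrm{tr}\,O_i^{\mathsf T}O_j=N\,u_i\cdot u_j .
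\end{equation}
For $n=2$, take $N=2$ and the rotation by the angle of $u_j$. In general, follow Tsirelson~\cite{Tsirelson}: take $N=2^n$ and $O_j=\sum_\alpha u_j^\alpha E_\alpha$, where the $E_\alpha$ are anticommuting real symmetric matrices with square one. Let $d\ge N+1$ and $\sigma(t)=1+\int_0^t|w|$. We use two moves.

A \emph{dilation} corrugates $x'$, applies $\psi=\dot\sigma|x'|^2/2\sigma$ during $I_j$, and undoes the corrugation at the dilated wavelength. Afterwards $\rho$ is exactly Gaussian. By (\ref{pin}), $X_t'/\sigma(t)$ is conserved in $P^0$-probability when $\eps\to0$ and then $A\to\infty$.

A \emph{release} along a unit vector $e$ corrugates the coordinates $z$ orthogonal to $e$, waits with $\psi=0$, and undoes the corrugation. It leaves the Gaussian $\rho$ unchanged. Let $\varrho\cdot z$ and $s^2\le4\ell^2$ be the conditional mean and variance of $x_e=x\cdot e$ given $z$ under this Gaussian. During the wait, the force along $e$ is $-(x_e-\varrho\cdot z+O(\eps))/s^2$. In the same limit as above, $z$ is frozen, so under $P^0$ the coordinate $x_e$ performs an Ornstein--Uhlenbeck relaxation at rate $s^{-2}$. When next $\ell\to0$, it is resampled from its conditional law. In the rescaled coordinates $y$ in which the Gaussian is standard, a release thus replaces the component of $y$ along any chosen direction by a fresh standard normal variable.

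Releases can imitate a reflection, in the way that repeated measurements drag a quantum state~\cite{AV}. Let $f\in\R^N$ be a unit vector. Release successively along
\[
\nu_i=\cos(i\pi/J)\,e_{N+1}+\sin(i\pi/J)\,f,\qquad i=0,\dots,J .
\]
After release $i$, let $\xi_i$ be the fresh variable, and let $y_i$ be the component of $y$ along $\cos(i\pi/J)f-\sin(i\pi/J)e_{N+1}$. Then
\[
y_{i+1}=\cos(\pi/J)\,y_i-\sin(\pi/J)\,\xi_i .
\]
As $J\to\infty$ we have $\cos^J(\pi/J)\to1$, so $y_J-y_0\to0$ in probability. But $y_0$ is the initial component along $f$, and $y_J$ is the final component along $-f$. The other components of $y'$ do not change. Hence $y'$ has been reflected.

Every orthogonal matrix is a product of reflections. Fill the whole gap before $I_j$ with releases of equal duration that implement $O_jO_{j-1}^{-1}$, where $O_0=1$, and dilate during $I_j$. Then $\rho_T=\mf$ and $\Wd=S$. Take the limits $\eps\to0$, $A\to\infty$, $\ell\to0$, $J\to\infty$ in this order, and extract a diagonal sequence. Along it $\ell\to0$, and
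\begin{equation}\label{vbar}
\|v/\ell-\bar v\|\to0\ \text{ in $P^0$-probability},\qquad\bar v=\sum_j1_{I_j}\,w_jO_jY,\quad Y=X_0'/\ell .
\end{equation}
Since $\eps$ is chosen last, we may also require the corrugations and their inverses to move points by at most $\ell$, to have $|v|\le\ell$, and to contribute at most $\ell^2$ in total to $|\int v\circ dX|$.

It remains to compute the work under $P$. Let
\[
V=1+\ell^{-2}\Big(|X_0|^2+\|X\|^2+\sum_j\sum_{t\in\partial I_j}|X_t|^2\Big).
\]
Then
\begin{equation}\label{small}
\Big|\int v\circ dX\Big|+\|v\|^2+\|\mu\|^2\le C\ell^2V,\qquad\E^0e^{cV}\le C .
\end{equation}
The second bound follows from Jensen's inequality, because $X_t$ has law $\rho_t$ under $P^0$. The last two terms of $S$ in (\ref{work}) add up to $-\int v\cdot(dX-F\,dt)$, which is a $P^0$-martingale. Any continuous local martingale $\mathcal M$ starting at zero satisfies $\E^0e^{\mathcal M}\le(\E^0e^{2\langle\mathcal M\rangle})^{1/2}$. Hence $\E^0e^{c|S|/\ell}\le C$ for a smaller $c>0$.

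Let $P^1$ be the law of (\ref{gle}) with the memory force but with white noise. By (\ref{small}) and the same martingale inequality, $dP^1/dP^0$ is bounded in $L^2(P^0)$ for small $\ell$. Also $dP/dP^1=Z(\Xi)$ has a fixed finite norm in $L^p(P^1)$. H\"older's inequality, used twice, gives an exponent $p_0<\infty$ such that
\[
\E\,\Phi\le C(\E^0\Phi^{p_0})^{1/p_0}
\]
for every path functional $\Phi\ge0$. So (\ref{vbar}) holds under $P$, and so do the exponential bounds on $V$ and $S/\ell$, with smaller constants $c$.

By (\ref{hitsuda}), (\ref{work}) and (\ref{small}), $S/\ell\to-\int\bar v\cdot d\Xi$ in probability. Equation (\ref{bwd}) with $a=0$ is the Jarzynski equality $\E e^{-S}=1$. The exponential bound supplies uniform integrability, and therefore
\begin{equation}\label{limit}
\frac{\E\Wd}{\ell^2}=\frac{\E(S+e^{-S}-1)}{\ell^2}\to\frac12\,\E\Big(\int\bar v\cdot d\Xi\Big)^2=\frac N2\,(w,\Gamma w)<N\zeta .
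\end{equation}
The last equality uses (\ref{cliff}) and the independence of the standard Gaussian $Y$ from the noise. Together with (\ref{stiff}), this completes the proof of Theorem~1. If $w$ is planar, every $d\ge3$ will do.

When $\zeta>\gamma/T$, a harmonic protocol suffices in every dimension. Take $N=d$, $\sigma=1+t/T$ and $\psi=\dot\sigma|x|^2/2\sigma$, with no corrugation. The bounds above remain valid, with the single interval $[0,T]$. Now $v=\ell Y_t/T$, where $Y_t=X_t/\ell\sigma$ is, under $P^0$, an Ornstein--Uhlenbeck process of unit variance and rate $(\ell\sigma)^{-2}$. Hence $\|Y\|^2\to Td$, and $(Y,f)\to0$ for each fixed $f\in L^2$. These limits hold in probability under $P^0$, and so under $P$. Approximating $b$ by its finite-dimensional projections, we get $(Y,b)\to0$. Thus $S/\ell+(\sqrt2/T)\int Y\cdot dB\to0$ in probability. The It\^o isometry and the argument of (\ref{limit}) give $\E\Wd/\ell^2\to d/T<d\zeta$.

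\medskip
\textit{Baths without a transport formula:}
To prove Theorem~2(b) we identify the only possible cost. Let $\mo$ and $\mf$ be Gaussians of covariance $\ell^2$ centered at $x$ and $y$, and let $\bar x_t=\E X_t$. Constant fields $a$ in (\ref{var}) give $\Sigma\ge\zeta_+|\bar x_T-x|^2$. Also $H(m_T|\mf)\ge|\bar x_T-y|^2/2\ell^2$.

If the harmonic trap is simply dragged, its center can be chosen to produce any smooth mean path. The work is then affine in $X$, and its mean is $\frac12(\dot{\bar x},\Gamma\dot{\bar x})+|\bar x_T-y|^2/2\ell^2$, as in~\cite{Loos}. The upper and lower bounds agree after optimization, so for every bath
\begin{equation}\label{drag}
W_*=\frac{|x-y|^2}{\zeta_+^{-1}+2\ell^2}.
\end{equation}
In particular, no anharmonic protocol improves on optimal dragging.

Suppose that (\ref{anycost}) holds, and let $\ell\to0$. The choice $m=\mf$ bounds the upper limit of its right side by $\mathsf c(x,y)$. Any $m$ with bounded $H(m|\mf)$ converges to the point mass at $y$, by Talagrand's inequality, and this gives the matching lower limit. So (\ref{drag}) forces $\mathsf c=\zeta_+|x-y|^2$, and (\ref{anycost}) would say that $W_*=\Lambda_{\zeta_+}$ for all traps. If (\ref{crit}) fails, the construction with a planar $w$ contradicts this for $d\ge3$. If $\zeta_+>\gamma/T$, the harmonic protocol contradicts it for every $d$. Theorem~2 is proved.

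\medskip
\textit{Hydrodynamic and viscoelastic baths:}
We restore $\gamma$ and consider three kinds of memory.

If $k\le0$, then $(v,\Gamma v)\ge(|v|,\Gamma|v|)$. Hence $\zeta_-=\zeta_+$ and optimal transport is exact. An example is the Basset force with a cutoff $\eta>0$ and steady friction $\gamma_0\ge0$:
\[
k(t)=-\frac{\alpha}{2\sqrt\pi}(t+\eta)^{-3/2},\qquad\gamma=\gamma_0+\frac\alpha{\sqrt{\pi\eta}},\qquad\alpha>0 .
\]
With $v$ extended by zero,
\[
\tfrac12(v,\Gamma v)=\gamma_0\|v\|^2+\tfrac14\iint_{\R^2}\big|k(|t-s|)\big|\,(v_t-v_s)^2\,dt\,ds .
\]
As $\eta\to0$ these coercive forms increase to the form with Fourier symbol $\gamma_0+\alpha\sqrt{|\Omega|/2}$, and their constrained minima converge by weak compactness. For $\gamma_0=0$ the limit is explicit. Getoor's identity~\cite{Getoor} states that $(-\partial_t^2)^{1/4}[t(T-t)]_+^{1/4}=\sqrt\pi/2$ on $(0,T)$. The limiting speed profile is therefore proportional to $[t(T-t)]^{1/4}$, and
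\[
\zeta_\pm\to\frac{\sqrt{\pi/8}}{\mathrm B(\frac54,\frac54)}\,\frac{\alpha}{T^{3/2}},
\]
where $\mathrm B$ is Euler's beta function.

If $k$ is a sum of decaying exponentials with positive weights, as in a viscoelastic fluid, then $K\ge0$ and $(1,K1)>0$. Hence $\zeta_-=\gamma/T<\zeta_+$. The speed limit has the memoryless form, as in~\cite{FVS}, and we learn that its constant cannot be raised, however strong the memory. For stiff traps, a translation costs $\zeta_+$ per unit of $\D^2$ while a dilation costs only $\gamma/T$. No transport cost accounts for both, in any dimension.

For oscillating memory the sharp constant can lie below both $\zeta_+$ and $\gamma/T$. Take $k=-\kappa\cos(2\pi t/T)$ with $0<\kappa<4\gamma/T$. Then $K1=0$, so $\zeta_+=\gamma/T$. Uniform motion once around a circle lies in the lowest eigenspace of $\Gamma$, so $\zeta_-=\gamma/T-\kappa/4$. This can be an arbitrarily small fraction of $\zeta_+$.

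\medskip
To conclude, for overdamped dynamics with positive instantaneous friction and a $C^2$ memory kernel, the sharp dimension-independent speed limit is set by the cheapest motion of unit length. When that motion can be taken straight, the solution of~\cite{AMM} survives, with Burgers equation running in the time $\int_0^t\omega$. Otherwise no transport formula exists in three or more dimensions. Our near-optimal protocols use increasingly fine potentials, and we do not claim that the infimum is attained. We have not treated inertia, nor decided whether (\ref{crit}) is necessary in one and two dimensions when $\zeta_+\le\gamma/T$.

\end{document}
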